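\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rat}{\mathcal{R}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vmf}{\varepsilon^{\mathrm{MF}}}
\newcommand{\vcl}{\varepsilon^{\mathrm{cl}}}
\newcommand{\n}{\noindent}

\begin{document}

\title{Linear-Quadratic $N$-person Games with Sparse Observation:\\ the Optimal Nash Gap and its Singular Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how close to a Nash equilibrium $N$ players can get when each observes the paths of only $n$ opponents. The dynamics are linear with noise intensity $k$, and the initial states are independent centered Gaussians of variance $s$. The quadratic cost has control weight $r\le1$, a small discount rate $\ell$, and a nonzero symmetric coupling with the opponents' average state that satisfies a positivity condition. The Nash gap is the largest gain from a fully informed open-loop deviation. For large $N$ and $2\le n\le N/2$, we prove that its infimum over all observation graphs and all nonlinear, path-dependent strategies has order
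$$
\frac{\sqrt r}{N}\left(\frac k\ell+s\,\frac{\log(1+\theta)}{\theta}\right),\qquad \theta=\frac{n\,s}{N\,k\sqrt r}\,.
$$
If $n=o(N)$ and $\theta$ is below a positive constant, the mean field feedback is optimal, including the leading constant. For large $\theta$, the optimal order is attained by signalling through the states. For fixed $n\ge2$ and $s>0$, we also compute the iterated limits of the ratio between the optimal gap and the mean field gap. The limit $N\to\infty$ commutes with vanishing discount, but not with vanishing noise or cheap control.\\

\n{\bf Key words:} linear-quadratic differential games, approximate Nash equilibria, mean field games, signalling, singular limits.\\

\n{\bf AMS subject classifications:} 49N70, 49N10, 49N80, 91A23, 94A15
\end{abstract}

\section{Introduction}\label{sec:intro}

\n Let $N$ players control the states
\begin{equation}\label{eq:sde}
dX^i_t=(AX^i_t-\alpha^i_t)\,dt+\sqrt{2k}\,dW^i_t\,,\qquad X^i_t\in\R^d\,,\qquad i=1,\ldots,N\,,
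\end{equation}
where $A$ is any real $d\times d$ matrix and the $W^i$ are independent Brownian motions. Player $i$ pays
\begin{equation}\label{eq:cost}
J^i(\alpha):=\E\int_0^{\infty}e^{-\ell t}\left(\frac r2\,|\alpha^i_t|^2+F(X^i_t,Z^i_t)\right)dt\,,\qquad Z^i:=\frac1{N-1}\sum_{j\ne i}X^j\,,
\end{equation}
with $F(x,z):=x^TQx+x^TBz+z^TDz$. We work under two assumptions.
\begin{description}
\item{\bf (H1)} The matrices $Q,B,D$ are symmetric, $Q>0$, $Q+B/2>0$ and $B\neq0$.
\item{\bf (H2)} The initial states have law ${\cal N}(0,s\Id_d)$, with $s\ge0$, and are independent of each other and of the Brownian motions. Moreover $k>0$, $0<r\le1$, $0<\ell\le\bar\ell$ and $N\ge\bar N$. The numbers $\bar\ell,\bar N$ depend only on $A,Q,B$ and are fixed in section~\ref{sec:are}.
\end{description}
When $Q>0$, condition {\bf (H1)} covers every nonzero monotone coupling $B\ge0$. It also covers the tracking costs $(x-\lambda z)^TQ(x-\lambda z)$ with $\lambda<1$, $\lambda\ne0$.

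Priuli~\cite{P}, following~\cite{BP,LL}, studied the variant of this game in which the opponents' states are averaged against their invariant measures. For symmetric $A$ and small $\ell$, he found exact Nash equilibria in which each player uses only his own state. He also showed that the limit $N\to\infty$ commutes with the vanishing discount limit and, for ergodic costs, with the deterministic and cheap control limits. In~\cite[section~6.3]{P} he contrasts this with costs such as~\eqref{eq:cost}, for which the mean field feedback is only an $\ve$--Nash equilibrium with $\ve=O(1/N)$.

We determine how much of that error is unavoidable. Each player may observe the whole past of $n$ opponents and use it in any way. We write $\ve_n$ for the least Nash gap that can be obtained in this way, and $\vmf$ for the gap of the mean field feedback. The comparison is governed by
\begin{equation}\label{eq:theta}
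\theta:=\frac nN\cdot\frac{s}{k\sqrt r}\,,\qquad\qquad \psi(\theta):=\frac{\log(1+\theta)}{\theta}\,,\qquad\psi(0):=1\,.
\end{equation}
Here $k\sqrt r$ is the order of a player's stationary variance. Under {\bf (H1)}--{\bf (H2)}, we prove that $\ve_n/\vmf\to1$ whenever $n=o(N)$ and $\theta$ stays below a positive constant. We also prove that
\begin{equation}\label{eq:Psi}
\ve_n\asymp\Psi:=\frac{\sqrt r}{N}\left(\frac k\ell+s\,\psi(\theta)\right)\qquad\mbox{for } 2\le n\le N/2\,,
\end{equation}
uniformly in $N,n,s,k,r,\ell$. Thus, with fixed coefficients, observing $o(N)$ opponents does not improve even the constant in front of $1/N$. On the other hand, if $s,r,\ell$ are fixed and $k=o(1/N)$, two observed opponents suffice for a gap $o(1/N)$.

The difficulty is that a player can learn about opponents he does not see from the behavior of those he does see. The lower bounds must therefore cover every way of encoding messages in the trajectories. Their main ingredient is that, near equilibrium, all players react to the population average in nearly the same way. A player can then predict his neighbors' controls from his own, and so he learns little by watching them. The upper bound comes from a protocol that adds up the initial states with $O(\log\theta)$ bits per node, however large the network is.

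As in~\cite[Definition~2.2]{P}, a deviation leaves the opponents' control processes unchanged. Our lower bounds for the game refer to this open-loop notion. For $n\ge14$, the upper bound also holds when the opponents react to the deviation.

Approximate equilibria for large LQ games go back to Huang, Caines and Malham\'e~\cite{HCM}; see~\cite{Liu} for a recent $O(1/N)$ bound against fully informed deviations. Equilibria with full information are studied in~\cite{CFS,CJR,HZ,Re}. The work closest to ours is that of Jackson and Lacker~\cite{JL}, who bound the loss of cooperative agents that each observe only their own state. Partial observation of competitors, communication constraints and consensus schemes in large games are considered in~\cite{RM},~\cite{AZB} and~\cite{PGGL}, respectively. We know of no earlier lower bound on the Nash gap over all strategies with $n\ge1$ observed opponents, nor of a threshold in $\theta$.

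Several of our tools are borrowed. The use of a control as a signal goes back to Witsenhausen~\cite{Wi}, and the information estimate to~\cite{Du,KZZ}. A related obstruction to learning from others' actions was found by Vives~\cite{Vi}. Rate--distortion bounds for averaging on networks appear in~\cite{SE}. Our protocol adapts bounded-energy transmission with feedback (see~\cite{PPV}), carry-save addition~\cite{Wa} and majority voting~\cite{vN}.

Section~\ref{sec:prelim} collects definitions and known facts. The bounds on $\ve_n$ are stated in section~\ref{sec:main} and the singular limits in section~\ref{sec:singular}. They are proved in section~\ref{sec:proofs}. Section~\ref{sec:ext} treats cooperative players and lists open problems.

\section{Notations and preliminaries}\label{sec:prelim}

The symbol $|\cdot|$ is the Euclidean or Frobenius norm. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,A,Q,B$. For an $N$--tuple $w$ we set
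$$
\bar w:=\frac1N\sum_jw^j\,,\qquad w^{-i}:=\frac1{N-1}\sum_{j\ne i}w^j=\bar w+\gamma\,(w^i-\bar w)\,,\qquad \gamma:=-\frac1{N-1}\,.
$$

\subsection{Admissible strategies and Nash gaps}

All $\sigma$--fields are completed. Let $\F_t$ be generated by all the initial states and by the Brownian motions up to time $t$. Let $\HH$ be the Hilbert space of progressively measurable $\R^d$--valued processes with
$$
\|w\|^2:=\E\int_0^\infty e^{-\ell t}|w_t|^2\,dt<\infty\,.
$$
On $\HH^N$ we use the norm $\|w\|_\infty:=\max_i\|w^i\|$. A control $\alpha^i$ is \emph{admissible} if $\alpha^i,X^i\in\HH$, and a \emph{profile} is an $N$--tuple of admissible controls. Given a profile and a set $S$ of players, we put $\F^S_t:=\sigma(X^j_\tau:\ j\in S,\ \tau\le t)$.

\begin{defn}
A profile $\alpha$ is \emph{$n$--local} if there are deterministic sets $S_i\ni i$, with $|S_i|\le n+1$, such that each $\alpha^i$ is progressively measurable for $(\F^{S_i}_t)$. The \emph{Nash gap} of a profile is
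\begin{equation}\label{eq:gapdef}
\ve(\alpha):=\max_i\Big[J^i(\alpha)-\inf_{a}J^i(\alpha^1,\ldots,\alpha^{i-1},a,\alpha^{i+1},\ldots,\alpha^N)\Big]\,,
\end{equation}
where $a$ ranges over all admissible controls. We denote by $\ve_n$ the infimum of $\ve(\alpha)$ over $n$--local profiles.
\end{defn}

Suppose that a profile is generated by nonanticipating functions of the observed paths. Suppose also that, after any admissible deviation by one player, these rules determine unique admissible controls for the others. The \emph{closed-loop gap} $\vcl$ is then defined as in~\eqref{eq:gapdef}, with the opponents' controls recomputed from their rules.

\subsection{Scaling and algebraic Riccati equations}\label{sec:are}

Passing to the states $X^i_{\sqrt r\,t}$ and the controls $\sqrt r\,\alpha^i_{\sqrt r\,t}$ replaces
$$
(A,\,k,\,r,\,\ell)\qquad\mbox{by}\qquad(\sqrt r A,\ \sqrt r\,k,\ 1,\ \sqrt r\,\ell)\,.
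$$
It divides all costs by $\sqrt r$, and it preserves $n$--locality, $s$, $k/\ell$ and $\theta$. In this subsection and in all proofs we therefore take $r=1$, with estimates that are uniform over the drift matrices $tA$, $0\le t\le1$.

Choose $\bar N\ge4$ so that $2Q+\beta B>0$ for all $\beta\in[-1/(\bar N-1),1]$. For these $\beta$ and $\ell\ge0$, the equation
\begin{equation}\label{eq:are}
\Lambda^2-A^T\Lambda-\Lambda A+\ell\Lambda=2Q+\beta B
\end{equation}
has a unique positive definite solution $\Lambda_\beta$. It depends smoothly on the coefficients, and $A-\Lambda_\beta-\frac\ell2\Id_d$ is Hurwitz~\cite{LR}. We set
$$
A_\beta:=A-\Lambda_\beta\,,\qquad\qquad L:=\Lambda_1-\Lambda_\gamma\,.
$$
Since $B\ne0$, we have $\Lambda_1\ne\Lambda_\beta$ for $\beta\le0$. By compactness there is $\bar\ell\in(0,1]$ such that, for $\ell\le\bar\ell$ and $t\ge0$,
\begin{equation}\label{eq:unif}
|e^{A_\beta t}|\le Ce^{-ct}\,,\qquad |\Lambda_\beta|\le C\,,\qquad |L|\ge c\,,\qquad|\Lambda_\gamma-\Lambda_0|\le C/N\,.
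\end{equation}
In particular, the operators $(G_\beta w)_t:=\int_0^te^{A_\beta(t-\tau)}w_\tau\,d\tau$ have norm at most $C$ on $\HH$. The adjoint of $G:=G_0$ is
$$
(G^*w)_t=\E\left[\int_0^\infty e^{-\ell\tau}e^{A_0^T\tau}w_{t+\tau}\,d\tau\ \Big|\ \F_t\right].
$$

Let $x,a\in\HH$ satisfy $dx=(Ax-a)\,dt+dM$, where $M$ is a linear combination of the $W^j$. Apply It\^o's formula to $e^{-\ell t}x^T\Lambda_\beta x/2$, and let $t\to\infty$ along a sequence on which $e^{-\ell t}\E|x_t|^2\to0$. This gives
\begin{equation}\label{eq:squares}
\tfrac12\|a\|^2+\big\langle x,(Q+\tfrac\beta2B)x\big\rangle=\tfrac12\|a-\Lambda_\beta x\|^2+\mathrm{const}\,.
\end{equation}
The constant does not depend on $a$, and it is zero if $x_0=0$ and $M=0$.

The \emph{mean field profile} is $\alpha^i=\Lambda_0X^i$. It is the optimal response to a population with zero mean, and it keeps the mean equal to zero. For symmetric $A$ it is the feedback of~\cite[Theorem~3.2]{P} with zero reference positions. Its Nash gap is $\vmf$.

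\subsection{Entropy and mutual information}

We write $\mathrm{Ent}(\cdot\,|\,\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. Besides the chain rule and the data processing inequality, we need two classical facts.

\begin{prop}\label{prop:ent}
{\it (i)} Let $O_t=\int_p^t\Theta_\tau\,d\tau+W_t-W_p$ on $[p,T]$. Here $W$ is a Brownian motion for a filtration to which $\Theta$ is adapted, and $\E\int_p^T|\Theta|^2dt<\infty$. Let $V$ be a random element of a Polish space, measurable at time $p$. Then
$$
\mathrm{Ent}\big(\mathrm{Law}(V,O)\,\big|\,\mathrm{Law}(V)\otimes\mathrm{Wiener}\big)=\frac12\,\E\int_p^T\big|\E[\Theta_t\,|\,V,O_{[p,t]}]\big|^2dt\,.
$$
{\it (ii)} If $\xi$ is a real centered Gaussian variable, then $\E|\xi-\hat\xi|^2\ge e^{-2I(\xi;\hat\xi)}\,\E\xi^2$ for every random variable $\hat\xi$.
\end{prop}

\n Part {\it (i)} follows from the innovation representation and the density formula for processes of diffusion type~\cite[Chapter~7]{LS}, applied conditionally on $V$; see also~\cite{Fo}. Part {\it (ii)} is the Gaussian rate--distortion bound~\cite[Theorem~10.3.2]{CT}.

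\section{Discounted problems with sparse observation}\label{sec:main}

We first give the range in which the mean field profile cannot be improved to leading order. Set
$$
\kappa:=\frac{2k}{2k+s\ell}\,.
$$
This is the share of $\vmf$ due to the Brownian motions, the rest being due to the initial states (see~\eqref{eq:mfgap}).

\begin{thm}\label{thm:plateau}
Assume {\bf (H1)}--{\bf (H2)} and $0\le n\le N-1$. Then $\ve_n\le\vmf\asymp\frac{\sqrt r}N\big(\frac k\ell+s\big)$. Moreover, there is $\theta_0>0$, depending only on $d,A,Q,B$, for which the following hold.
\begin{description}
\item{\it (a)} {\bf [Below the threshold]} If $\theta\le\theta_0$, then $\ve_n\ge\big(1-C\,\frac{n+1}N\big)\,\vmf$.
\item{\it (b)} {\bf [The Brownian part]} For every $\theta$, we have $\ve_n\ge\big(1-C\,\frac{n+1}N\big)\,\kappa\,\vmf$.
\end{description}
\end{thm}

The next result gives the order of $\ve_n$ on both sides of the threshold.

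\begin{thm}\label{thm:order}
Assume {\bf (H1)}--{\bf (H2)}, let $2\le n\le N-2$, and let $\Psi$ be as in~\eqref{eq:Psi}. Then
$$
c\ \frac{N-1-n}{N}\ \Psi\ \le\ \ve_n\ \le\ C\,\Psi\,.
$$
The lower bound also holds for $n=1$. In particular, $\ve_n\asymp\Psi$ for $2\le n\le N/2$.
\end{thm}

\begin{rem}
Fix $n\ge2$, $s>0$, $r$ and $\ell$, and let $k=N^{-a}$. For $0\le a<1$ we get $\ve_n\sim\vmf\asymp1/N$. For $a>1$ we get $\ve_n\asymp N^{-a}\log N$, while $\vmf$ still has order $1/N$. The constants in this remark also depend on the fixed parameters.
\end{rem}

When the opponents react, a player who relays messages might profit from falsifying them. A constant amount of redundancy prevents this.

\begin{thm}\label{thm:closed}
Assume {\bf (H1)}--{\bf (H2)} and $14\le n\le N-2$. Then there are nonanticipating rules generating an $n$--local profile whose gaps $\ve$ and $\vcl$ are both at most $C\Psi$.
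\end{thm}

\section{Singular limits}\label{sec:singular}

We now test the three limits of~\cite{P} on the ratio $\Rat:=\ve_n/\vmf\in[0,1]$.

\begin{thm}\label{thm:limits}
Assume {\bf (H1)}--{\bf (H2)}, and fix $n\ge2$ and $s>0$. In each line below the remaining parameters are fixed, and the inner limits may be read either as $\liminf$ or as $\limsup$.
\begin{align*}
&\mbox{\it (a) \bf [Vanishing discount]}& \lim_{\ell\to0^+}\lim_{N\to\infty}\Rat&=1\,,& \lim_{N\to\infty}\lim_{\ell\to0^+}\Rat&=1\,.\\
&\mbox{\it (b) \bf [Deterministic limit]}& \lim_{k\to0^+}\lim_{N\to\infty}\Rat&=1\,,& \lim_{N\to\infty}\lim_{k\to0^+}\Rat&=0\,.\\
&\mbox{\it (c) \bf [Cheap control]}& \lim_{r\to0^+}\lim_{N\to\infty}\Rat&=1\,,& \lim_{N\to\infty}\lim_{r\to0^+}\Rat&=\frac{2k}{2k+s\ell}\,.
\end{align*}
\end{thm}

When $k\to0$ and $N\to\infty$ together, the mean field profile stops being optimal at a finite, nonzero order of $\theta$.

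\begin{thm}\label{thm:joint}
Assume {\bf (H1)}--{\bf (H2)}, and fix $s>0$ and $\ell$. Consider a sequence of games with $N\to\infty$, $k\to0$ and $2\le n=o(N)$. If $\theta\le\theta_0$ along the sequence, then $\Rat\to1$. There is $\theta_1<\infty$, depending only on $d,A,Q,B$, such that $\limsup\Rat\le1/2$ if $\theta\ge\theta_1$ along the sequence. Finally, $\Rat\to0$ if and only if $\theta\to\infty$.
\end{thm}

\section{Technical proofs}\label{sec:proofs}

Recall that $r=1$. For a matrix-valued kernel $\phi$, put
$$
Y^j[\phi]_t:=\phi(t)X^j_0+\sqrt{2k}\int_0^t\phi(t-\tau)\,dW^j_\tau\,,\qquad\qquad Y^j:=Y^j[e^{A_0\,\cdot}]\,.
$$
Both $G$ and $G^*$ preserve this form. They replace $\phi(t)$, respectively, by
\begin{equation}\label{eq:kernels}
\int_0^te^{A_0(t-\tau)}\phi(\tau)\,d\tau\qquad\mbox{and}\qquad\int_0^\infty e^{-\ell\tau}e^{A_0^T\tau}\phi(t+\tau)\,d\tau\,.
\end{equation}
To a profile we associate
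$$
u^i:=\alpha^i-\Lambda_0X^i\,,\qquad\qquad\rho^i:=\alpha^i-\Lambda_\gamma X^i-L\bar X\,.
$$
Then $X^i=Y^i-Gu^i$, and $\alpha^i\mapsto u^i$ is a bijection from the admissible controls onto $\HH$. Finally, let
$$
K:=G^*BG\,,\qquad(\T u)^i:=u^i+Ku^{-i}\,,\qquad\zeta^i:=G^*BY^{-i}\,.
$$

\begin{lem}\label{lem:gap}
The operator $\T$ is invertible on $\HH^N$, and $\|\T u\|_\infty\asymp\|u\|_\infty$. Every profile satisfies
\begin{equation}\label{eq:gap}
\ve(\alpha)=\tfrac12\|\T u-\zeta\|_\infty^2\asymp\|\rho\|^2_\infty\,.
\end{equation}
\end{lem}

\n{\bf Proof.} {\it Step 1.} By~\eqref{eq:squares} with $\beta=0$,
\begin{equation}\label{eq:J}
J^i(\alpha)=\tfrac12\|u^i-G^*BZ^i\|^2+\Phi^i(Z^i)\,,
\end{equation}
where $\Phi^i(Z):=\mathrm{const}+\langle Y^i,BZ\rangle+\langle Z,DZ\rangle-\frac12\|G^*BZ\|^2$. A deviation of player $i$ leaves $Z^i$ unchanged and can make the first term in~\eqref{eq:J} vanish. Since $Z^i=Y^{-i}-Gu^{-i}$, this proves the equality in~\eqref{eq:gap}.

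\smallskip
\n{\it Step 2.} Let $v\in\HH$, $x:=-Gv$ and $a:=v+\Lambda_0x$. By~\eqref{eq:squares}, $\|v\|^2=\|a\|^2+2\langle x,Qx\rangle$. Hence, for $\beta\in\{1,\gamma\}$,
$$
\langle v,(\Id+\beta K)v\rangle=\|a\|^2+\langle x,(2Q+\beta B)x\rangle\ge c\|v\|^2\,.
$$
So the self-adjoint operators $\Id+\beta K$ have inverses of norm at most $C$. The claim on $\T$ follows from
$$
(\T u)^i=(\Id+K)\bar u+(\Id+\gamma K)(u^i-\bar u)\,.
$$

\n{\it Step 3.} Let $\alpha^*$ be the feedback profile defined by $\rho=0$. It is admissible by~\eqref{eq:unif}. We check that it is a Nash equilibrium, as is familiar in such models~\cite{CFS}.

Take $(x,a,\beta)$ equal to $(\bar X^*,\bar\alpha^*,1)$ or to $(X^{*i}-\bar X^*,\alpha^{*i}-\bar\alpha^*,\gamma)$. In both cases $a=\Lambda_\beta x$. Apply~\eqref{eq:squares} with the indices $0$ and $\beta$. It shows that $v:=a-\Lambda_0x$ minimizes $\|v\|^2+\beta\langle x,Bx\rangle$ among all controls, for the given initial state and noise. The first-order condition is $v=\beta G^*Bx$. Adding the two cases gives $u^{*i}=G^*BZ^{*i}$, that is, $\T u^*=\zeta$.

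Let $\delta$ denote the difference between a given profile and $\alpha^*$. By steps 1 and 2, $\ve(\alpha)\asymp\|\delta u\|^2_\infty$. Moreover,
$$
\rho^i=\delta u^i+(\Lambda_0-\Lambda_\gamma)\,\delta X^i-L\,\delta\bar X\,,\qquad
\delta X^i=-G\,\delta u^i=-G_1\bar\rho-G_\gamma(\rho^i-\bar\rho)\,.
$$
The two expressions for $\delta X^i$ give $\|\rho\|_\infty\asymp\|\delta u\|_\infty$.~~$\diamond$

\medskip

By~\eqref{eq:kernels}, $\zeta^i=\Gamma Y^{-i}$ with $\Gamma:=\int_0^\infty e^{-\ell t}e^{A_0^Tt}Be^{A_0t}dt$. We have $|\Gamma|\ge c$, because $A_0^T\Gamma+\Gamma A_0-\ell\Gamma=-B$. Taking $u=0$ in~\eqref{eq:gap} gives
\begin{equation}\label{eq:mfgap}
\vmf=\tfrac12\|\zeta^i\|^2=\frac{s+2k/\ell}{2(N-1)}\int_0^\infty e^{-\ell t}|\Gamma e^{A_0t}|^2dt\asymp\frac1N\Big(s+\frac k\ell\Big)\,.
\end{equation}
Set $u^\circ:=\E[u^*|\F_0]$ and $\zeta^\bullet:=\zeta-\E[\zeta|\F_0]$. Thus $\zeta^\bullet$ is obtained from $\zeta$ by deleting the initial states. Conditioning on $\F_0$ commutes with $\T$, so
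\begin{equation}\label{eq:split}
\T u-\zeta=\T(u-u^\circ)-\zeta^\bullet\,,\qquad\qquad\tfrac12\|\zeta^{\bullet i}\|^2=\kappa\,\vmf\asymp\frac{k}{N\ell}\,.
\end{equation}

The second lemma bounds what the paths in $S$ reveal about the other players.

\begin{lem}\label{lem:info}
Fix a profile, a set $S$ and times $0\le p\le T$. Let $V$ be an $\F_p$--measurable element of a Polish space with $\F^S_p\subset\sigma(V)$, and put $\G_t:=\sigma(V)\vee\F^S_t$. Let $\xi$ be a centered Gaussian vector that is a function of $(X^j_0,W^j)_{j\notin S}$ and is independent of $V$. Given $(\G_t)$--adapted processes $\hat\alpha^j$ on $[p,T]$, set
$$
{\cal I}:=\frac1{4k}\sum_{j\in S}\E\int_p^T|\alpha^j_t-\hat\alpha^j_t|^2dt\,.
$$
Then
$$
\E\big|\xi-\E[\xi|\G_T]\big|^2\ge e^{-2{\cal I}}\,\E|\xi|^2\,,\qquad\qquad\E\big|\E[\xi|\G_T]\big|^2\le2\,{\cal I}\ \E|\xi|^2\,.
$$
\end{lem}

\n{\bf Proof.} The process $O_t:=(X^j_t-X^j_p)_{j\in S}/\sqrt{2k}$ has drift $\Theta:=(AX^j-\alpha^j)_{j\in S}/\sqrt{2k}$. Its noise $(W^j)_{j\in S}$ is a Brownian motion for $\F_t\vee\sigma(\xi)$. We apply Proposition~\ref{prop:ent}{\it (i)} with $(\xi,V)$ and with $V$, and subtract. By independence and the chain rule,
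\begin{align*}
I(\xi;V,O)=I(\xi;O\,|\,V)&=\frac12\,\E\int_p^T\Big(\big|\E[\Theta_t|\xi,\G_t]\big|^2-\big|\E[\Theta_t|\G_t]\big|^2\Big)dt\\
&\le\frac12\,\E\int_p^T\big|\Theta_t-\E[\Theta_t|\G_t]\big|^2dt\ \le\ {\cal I}\,.
\end{align*}
The last inequality holds because $(AX^j-\hat\alpha^j)_{j\in S}$ is $(\G_t)$--adapted. Data processing and Proposition~\ref{prop:ent}{\it (ii)}, applied to each coordinate of $\xi$, give the first claim. The second follows by orthogonality and $1-e^{-2{\cal I}}\le2{\cal I}$.~~$\diamond$

\medskip

Below, $V_0:=(X^j_0)_{j\in S}$. For an integer $p\ge1$, $V_p$ consists of all initial states and all Brownian paths on $[0,p]$.

\medskip

\n{\bf Proof of Theorem~\ref{thm:plateau}.} The mean field profile is $0$--local, so the first assertion follows from~\eqref{eq:mfgap}. Fix an $n$--local profile and put $U:=\|u\|_\infty$.

\smallskip
\n{\it Step 1.} Let $\eta$ be $\zeta^i$ or $K\zeta^i$, for some $i$. We claim that, for every $j$,
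\begin{equation}\label{eq:corr}
|\langle u^j,\eta\rangle|\le CU\sqrt{\frac{n+1}N\,\vmf}+CU^2\sqrt{\theta+\frac nN}\,.
\end{equation}
By~\eqref{eq:unif} and~\eqref{eq:kernels}, $\eta=\frac1{N-1}\sum_{l\ne i}Y^l[\phi]$ with $|\phi(t)|\le Ce^{-ct}$. Put $S:=S_j$ and write $\eta=\eta'+\eta''$, where $\eta'$ contains the terms with $l\in S$. By independence,
$$
\|\eta'\|^2\le C\,\frac{n+1}{N^2}\Big(s+\frac k\ell\Big)\le C\,\frac{n+1}N\,\vmf\,.
$$
This accounts for the first term in~\eqref{eq:corr}.

Next write $\eta''_t=\sum_{p\le t}\xi_{t,p}$, with $p\ge0$ an integer. Here $\xi_{t,p}$ contains the stochastic integrals over $[p,\min(p+1,t)]$ and, when $p=0$, the initial states. It is independent of $V_p$, and
$$
\E|\xi_{t,p}|^2\le C\,\frac{s+k}N\,e^{-2c(t-p)}\,.
$$
We use Lemma~\ref{lem:info} on $[p,t]$ with $V=V_p$, $\hat\alpha^j:=\alpha^j$, and $\hat\alpha^l:=\Lambda_0X^l$ for $l\in S\setminus\{j\}$. Put $f(\tau):=\sum_{l\in S\setminus\{j\}}\E|u^l_\tau|^2$. Since $\F^S_t\subset\G_t$, we obtain
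$$
\E\big|\E[\xi_{t,p}|\F^S_t]\big|^2\le C\,\frac{s+k}{Nk}\,e^{-2c(t-p)}\int_p^tf(\tau)\,d\tau\,.
$$
The Minkowski and Cauchy--Schwarz inequalities then give
$$
\E\big|\E[\eta''_t|\F^S_t]\big|^2\le C\,\frac{s+k}{Nk}\sum_{p\le t}e^{-c(t-p)}\int_p^tf(\tau)\,d\tau\le C\,\frac{s+k}{Nk}\int_0^te^{-c(t-\tau)}f(\tau)\,d\tau\,.
$$
The integral of the right-hand side against $e^{-\ell t}dt$ is at most $C\frac{s+k}{Nk}\,nU^2=C(\theta+\frac nN)U^2$. As $u^j_t$ is $\F^S_t$--measurable, this proves~\eqref{eq:corr}.

\smallskip
\n{\it Step 2.} Choose $i$ with $\|(\T u)^i\|=w:=\|\T u\|_\infty$. By Lemma~\ref{lem:gap}, $U\le Cw$. Since $K$ is self-adjoint,
$$
\langle(\T u)^i,\zeta^i\rangle=\langle u^i,\zeta^i\rangle+\frac1{N-1}\sum_{j\ne i}\langle u^j,K\zeta^i\rangle\,.
$$
Expanding the square in~\eqref{eq:gap} and using~\eqref{eq:corr}, we find
$$
2\ve(\alpha)\ge2\vmf+w^2\left(1-C\sqrt{\theta+\frac nN}\right)-Cw\sqrt{\frac{n+1}N\,\vmf}\,.
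$$
Fix $\theta_0$ with $C\sqrt{2\theta_0}\le1/2$. If $\theta\le\theta_0$ and $n/N\le\theta_0$, minimizing over $w$ proves {\it (a)}. If $n/N>\theta_0$, the inequality in {\it (a)} is trivial once its constant exceeds $1/\theta_0$.

\smallskip
\n{\it Step 3.} For {\it (b)} we reveal all the initial states to every player. In view of~\eqref{eq:split}, repeat steps 1 and 2 with $u-u^\circ$, $\zeta^\bullet$ and $\F_0\vee\F^S_t$ in place of $u$, $\zeta$ and $\F^S_t$. In Lemma~\ref{lem:info}, use $\hat\alpha^l:=\Lambda_0X^l+u^{\circ l}$ for $l\ne j$, and let $V_0$ consist of all the initial states. Now $\eta$ contains no initial states, so $\xi_{t,0}$ is still independent of $V_0$. All the estimates hold with $s$ and $\theta$ replaced by $0$, and with $\vmf$ replaced by $\kappa\vmf$. This gives {\it (b)}.~~$\diamond$

\medskip

\n{\bf Proof of Theorem~\ref{thm:order}, lower bound.} Let $n\ge1$ and $\mu:=(N-1-n)/N$. Fix an $n$--local profile, a player $i$ and an integer $p\ge0$. Put $S:=S_i$, $\G_t:=\sigma(V_p)\vee\F^S_t$ and
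$$
E^i_p:=\E\int_p^{p+1}\Big(|\rho^i_t|^2+\frac1N\sum_j|\rho^j_t|^2+\frac1n\sum_{j\in S\setminus\{i\}}|\rho^j_t|^2\Big)dt\,.
$$
For $t\in[p,p+1]$, consider the Gaussian vector
$$
\xi_t:=\frac LN\sum_{j\notin S}\Big({\bf 1}_{p=0}\,e^{A_\gamma t}X^j_0+\sqrt{2k}\int_p^te^{A_\gamma(t-\tau)}dW^j_\tau\Big)\,.
$$
It is independent of $V_p$. Put $s_0:=s+k$, and $s_p:=k$ for $p\ge1$. By~\eqref{eq:unif}, $|Le^{A_\gamma\tau}|\ge c$ for $0\le\tau\le1$. Hence
\begin{equation}\label{eq:var}
\int_p^{p+1}\E|\xi_t|^2dt\ge c\,\frac{\mu\,s_p}N\,.
\end{equation}

\n{\it Step 1. If $E^i_p$ is small, player $i$ can estimate $\xi_t$.} Set
$$
R:=\frac1N\sum_{j\notin S}(X^j-X^i)\,,\qquad\qquad\varrho:=\frac1N\sum_{j\notin S}(\rho^j-\rho^i)\,.
$$
The term $L\bar X$ cancels in the differences, so
$$
dR=(A_\gamma R-\varrho)\,dt+\frac{\sqrt{2k}}N\sum_{j\notin S}d(W^j-W^i)\,.
$$
The process $W^i$ is $(\F^S_t)$--adapted, by~\eqref{eq:sde} and because $\alpha^i$ is. Variation of constants from time $p$ therefore shows that $LR_t-\xi_t+L\int_p^te^{A_\gamma(t-\tau)}\varrho_\tau d\tau$ is $\G_t$--measurable. The processes $\bar X-R$ and $\rho^i+L\bar X=\alpha^i-\Lambda_\gamma X^i$ are $(\F^S_t)$--adapted, hence so is $\rho^i+LR$. Subtracting, we see that
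$$
\xi_t+\rho^i_t-L\int_p^te^{A_\gamma(t-\tau)}\varrho_\tau\,d\tau
$$
is $\G_t$--measurable. Using it as an estimator of $\xi_t$ gives
\begin{equation}\label{eq:knows}
\int_p^{p+1}\E\big|\xi_t-\E[\xi_t|\G_t]\big|^2dt\le CE^i_p\,.
\end{equation}

\n{\it Step 2. If $E^i_p$ is small, player $i$ receives little information.} For $j\in S$, the process
$$
\hat\alpha^j:=\alpha^i+\Lambda_\gamma(X^j-X^i)
$$
is $(\F^S_t)$--adapted, and $\alpha^j-\hat\alpha^j=\rho^j-\rho^i$. So Lemma~\ref{lem:info} applies on $[p,t]$ with $2{\cal I}\le nE^i_p/k$. Together with~\eqref{eq:var} and~\eqref{eq:knows}, it yields
$$
E^i_p\ge c\,\frac{\mu\,s_p}N\,\exp\Big(-\frac{nE^i_p}k\Big)\,.
$$

\n{\it Step 3.} We may assume $c\le1$. With $x:=nE^i_p/k$, we have $e^{2x}-1\ge xe^x\ge c\mu\,ns_p/(Nk)$. By concavity of the logarithm,
$$
E^i_p\ge\frac{c\mu}2\,\frac kn\,\log\Big(1+\frac{n\,s_p}{Nk}\Big)\,.
$$
In particular, $E^i_p\ge c\mu k/N$ for every $p$, and $E^i_0\ge c\mu\frac kn\log(1+\theta)=c\mu\frac sN\psi(\theta)$. Since $\ell\le1$,
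\begin{equation}\label{eq:sumE}
\sum_{p\ge0}e^{-\ell(p+1)}E^i_p\ge c\,\mu\,\Psi\,.
\end{equation}
The left-hand side is at most $3\|\rho\|_\infty^2$, so Lemma~\ref{lem:gap} completes the proof.~~$\diamond$

\medskip

\n{\bf Proof of Theorem~\ref{thm:order}, upper bound.} {\it Step 1. Reduction to estimating $\bar X_0$.} We use controls
$$
\alpha^i=\Lambda_\gamma X^i+\omega^i\,,
$$
with bounded $\omega^i$ chosen to approximate $\omega^\circ_t:=Le^{A_1t}\bar X_0=\E[L\bar X^*_t|\F_0]$.

If $\omega^i=\omega^\circ$, then $\E[X^i|\F_0]=\E[X^{*i}|\F_0]$, and therefore
$$
u^i_t-u^{\circ i}_t=(\Lambda_\gamma-\Lambda_0)\sqrt{2k}\int_0^te^{A_\gamma(t-\tau)}dW^i_\tau\,.
$$
By~\eqref{eq:unif}, this has norm at most $CN^{-1}\sqrt{k/\ell}$. For a general $\omega^i$, the process $u^i$ changes by $(\Id-(\Lambda_\gamma-\Lambda_0)G_\gamma)(\omega^i-\omega^\circ)$. Thus~\eqref{eq:gap} and~\eqref{eq:split} give
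\begin{equation}\label{eq:upper}
\sqrt{\ve(\alpha)}\le\big(1+CN^{-1/2}\big)\sqrt{\kappa\,\vmf}+C\max_i\|\omega^i-\omega^\circ\|\,.
\end{equation}
It suffices to construct an $n$--local profile with
\begin{equation}\label{eq:goal}
\max_i\|\omega^i-\omega^\circ\|^2\le C\,\frac sN\,\psi(\theta)=C\,\frac kn\log(1+\theta)\,.
\end{equation}
For $\theta\le1$, the choice $\omega^i=0$ works. From now on $\theta>1$, and we put $b:=\lceil\log_4\theta\rceil\ge1$.

\smallskip
\n{\it Step 2. Sending one bit.} Let ${\cal C}$ be a set of players who observe each other and share a bit. Let $e_1$ be a unit vector. During a time step $[t,t+\tau]$, let every $j\in{\cal C}$ use $\omega^j=-\lambda\sqrt{2k/(|{\cal C}|\tau)}\,e_1$, where $\lambda$ is chosen at time $t$. Anyone observing ${\cal C}$ can compute
$$
\frac1{\sqrt{2k|{\cal C}|\tau}}\sum_{j\in{\cal C}}e_1\cdot\Big(X^j_{t+\tau}-X^j_t-\int_t^{t+\tau}A_\gamma X^j_{t'}\,dt'\Big)=\lambda+\nu\,.
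$$
Here $\nu$ is a standard Gaussian that depends only on the Brownian increments. Each member spends the energy $\int|\omega^j|^2dt=2k\lambda^2/|{\cal C}|$, whatever the value of $\tau$.

The bit is sent in $q$ steps. All observers, including the members of ${\cal C}$, keep a one-bit register that starts at $0$. At step $m$, the senders take $\lambda=2m$ if the register differs from the bit, and $\lambda=0$ otherwise. The register is flipped if $\lambda+\nu>m$. After step $m$ it can be wrong only if the noise of that step has $|\nu|\ge m$, an event of probability at most $2e^{-m^2/2}$. So the expected energy per member is at most
$$
\frac{2k}{|{\cal C}|}\sum_{m\ge1}8m^2e^{-(m-1)^2/2}\le\frac{Ck}{|{\cal C}|}\,,
$$
uniformly in $q$ and $\tau$. The bit is received correctly if the last noise has $|\nu|<q$.

\smallskip
\n{\it Step 3. The observation graph.} Let $g:=\lfloor(n+4)/6\rfloor$, so that $g\ge\max(1,n/12)$. Divide the players into $M:=\lfloor N/g\rfloor$ groups with sizes between $g$ and $2g-1$. We call the groups \emph{nodes} and number them $1,\ldots,M$. Define $H\ge0$ by $2^{H+1}-1\le M<2^{H+2}-1$.

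Node $a$ listens to node $a+1$, and node $M$ listens to node $1$. In addition, node $a$ listens to
$$
\begin{cases}
2a&\mbox{if }a<2^H,\\
a+2^H&\mbox{if }2^H\le a\le M-2^H,\\
a\bmod2^H&\mbox{otherwise, provided this residue is not }0.
\end{cases}
$$
A player observes his own node and the nodes it listens to. These contain at most $3(2g-1)-1\le n$ opponents.

\smallskip
\n{\it Step 4. The computation.} We describe the protocol for one coordinate; it is run $d$ times. Node $a$ knows the sum of its members' initial coordinates. Let $\xi_a$ be this sum divided by $\sqrt{sg}$. The $\xi_a$ are independent centered Gaussians with variances in $[1,2]$. Let $y_a$ be the integer in $[-4^b,4^b]$ nearest to $2^b\xi_a$.

Put $P:=2b+5$. An integer is sent as its residue modulo $2^P$, using $P$ bits, and is read as the representative in $[-2^{P-1},2^{P-1})$. Suppose for now that no transmission fails.
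\begin{description}
\item{\it (i)} Each residue class modulo $2^H$ contains at most four nodes. Exactly one of them lies in $[2^H,2^{H+1})$; we call it a leaf. A running sum of the $y_a$ is passed through the class. It goes from the member below $2^H$, if there is one, to the largest member, and then downwards to the leaf. Each leaf $a$ obtains an integer $z_a$ with $|z_a|\le4^{b+1}$. These integers add up to $\sum_ay_a$.

\item{\it (ii)} For $j=H-1,\ldots,0$, we treat the nodes $a=2^{j+1}-1,\ldots,2^j$ in this order. Node $2a+1$ sends $z_{2a+1}$ to node $2a$, which sends $z_{2a}+z_{2a+1}$ to node $a$. Node $a$ also receives a carry $\chi_{a+1}$ from node $a+1$; for $a=2^{j+1}-1$ this carry is replaced by $0$. It then defines $z_a\in\mathbb{Z}$ and $\chi_a\in\{0,1\}$ by
$$
2z_a+\chi_a=z_{2a}+z_{2a+1}+\chi_{a+1}\,.
$$
By induction $|z_a|\le4^{b+1}$, so all integers sent so far are read exactly. Let $\Sigma_j$ be the sum of the $z_a$ over $2^j\le a<2^{j+1}$. The carries telescope, and $\Sigma_{j+1}=2\Sigma_j+\chi_{2^j}$.

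\item{\it (iii)} Put $h:=\lfloor H/2\rfloor$. By the last identity,
$$
\Xi:=\Big\lfloor2^{-h}\sum_ay_a\Big\rfloor=\Sigma_{H-h}=2^{H-h}z_1+\sum_{j=0}^{H-h-1}2^{H-h-1-j}\chi_{2^j}\,.
$$
This sum is accumulated modulo $2^P$ along the path $2^{H-h-1},\ldots,2,1$. (Nothing is sent if $H=0$.) Node $1$ obtains the representative $\hat\Xi$ of $\Xi$.

\item{\it (iv)} The integer $\hat\Xi$ is passed along the path $1,M,M-1,\ldots,2$. Every player forms the estimate $\hat x:=N^{-1}\sqrt{sg}\;2^{h-b}\,\hat\Xi$ of the given coordinate of $\bar X_0$.
\end{description}
Each node sends at most five integers per coordinate. By step 2, the expected signalling energy of each player is at most $Ckb/n$.

\smallskip
\n{\it Step 5. Accuracy.} The errors $2^{-b}y_a-\xi_a$ are independent and symmetric. Their second moments are at most $4^{-b}+\E[\xi_a^2;\,|\xi_a|>2^b]\le C4^{-b}$. Therefore
$$
\E\Big|\sum_a(2^{-b}y_a-\xi_a)\Big|^2\le CM4^{-b}\,.
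$$
The $y_a$ are independent and symmetric, with $|y_a|\le2^{b+1}|\xi_a|$. Hence $\E(\sum_ay_a)^4\le C16^bM^2$. Since $4^h\le M\le8\cdot4^h$, this gives $\E\,\Xi^4\le C16^b$. Moreover $|\hat\Xi|\le|\Xi|$, and $\hat\Xi=\Xi$ when $|\Xi|<2^{P-1}$. It follows that
$$
\E|\hat\Xi-\Xi|^2\le4\,\E\big[\Xi^2;\,|\Xi|\ge2^{P-1}\big]\le4^{2-P}\,\E\,\Xi^4\le C\,.
$$
Rounding down in the definition of $\Xi$ adds an error of at most one. Altogether $\E|2^{h-b}\hat\Xi-\sum_a\xi_a|^2\le CM4^{-b}$. As $Mg\le N$, the vector of estimates satisfies
\begin{equation}\label{eq:acc}
\E|\hat x-\bar X_0|^2\le C\,\frac sN\,4^{-b}\le C\,\frac kn\,.
\end{equation}

\n{\it Step 6. Conclusion.} The bits are sent one at a time, following a fixed schedule of $m_0$ slots. The number $m_0$ does not depend on $q$ or $\tau$. The protocol ends at time $t_0:=m_0q\tau$. Before $t_0$, a player who is not sending uses $\omega^i=0$. After $t_0$ he uses $\omega^i_t:=Le^{A_1t}\hat x^i$, where $\hat x^i$ is the estimate he has actually decoded. These rules define, step by step, bounded processes $\omega^i$ and an $n$--local profile.

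Let $\Omega_q$ be the event that the last noise of every transmission has $|\nu|<q$. Its complement has probability at most $2m_0e^{-q^2/2}$. On $\Omega_q$ we have $\hat x^i=\hat x$ for all $i$. In any case, $\hat x$ and $\hat x^i$ take values in a finite set that does not depend on $q$ or $\tau$. Write $o(1)$ for a quantity that can be made arbitrarily small by taking $q$ large and then $\tau$ small. By~\eqref{eq:acc},
$$
\|\omega^i-\omega^\circ\|^2\le C\,\frac{kb}n+C\,t_0\,\frac sN+C\,\E|\hat x^i-\bar X_0|^2\le C\,\frac{kb}n+o(1)\,.
$$
Since $b\le C\log(1+\theta)$, this proves~\eqref{eq:goal}.~~$\diamond$

\medskip

\n{\bf Proof of Theorem~\ref{thm:closed}.} For $\theta\le1$, the profile with $\omega^i=0$ is $0$--local, so its two gaps coincide. Let $\theta>1$.

\smallskip
\n{\it Step 1.} We use the preceding construction with $g:=3\lfloor(n+4)/18\rfloor$. We still have $6g-4\le n$ and $g\ge n/12$. Split each node into three teams of at least $g/3$ players. Every bit is sent by the three teams separately, and each listener takes the majority of the three registers. Each player carries out his node's computations from the node's initial states and these majority bits.

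Let $\Omega_q$ now refer to the transmissions of all teams. The estimates above change only by constant factors, so $\ve(\alpha)\le C\Psi+o(1)$.

\smallskip
\n{\it Step 2.} Let player $i$ switch to any admissible control. The rules still determine bounded $\omega^j$ for $j\ne i$. The initial states and the event $\Omega_q$ are unaffected.

On $\Omega_q$, every listener other than $i$ decodes the intended bit in every slot. This follows by induction over the slots. At least two of the sending teams do not contain $i$. By the induction hypothesis they hold the intended bit, and on $\Omega_q$ they transmit it correctly. Hence $\hat x^j=\hat x$ on $\Omega_q$ for all $j\ne i$, with or without the deviation.

In both cases the signals of a player $j\ne i$ are bounded by $2q\sqrt{2k/\tau}$ and end by time $m_0q\tau$. Their contribution to $X^j$ thus has norm at most $Cm_0q^2\sqrt{k\tau}$. Let $\tilde Z^i$ be the opponents' average after the deviation. We conclude that $\|\tilde Z^i-Z^i\|=o(1)$, uniformly over all deviations, while $\|Z^i\|$ stays bounded.

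By~\eqref{eq:J}, the deviator pays at least $\Phi^i(\tilde Z^i)$. As $\Phi^i$ is Lipschitz on bounded subsets of $\HH$,
$$
\Phi^i(\tilde Z^i)\ge\Phi^i(Z^i)-o(1)\ge J^i(\alpha)-\ve(\alpha)-o(1)\,.
$$
Thus $\vcl\le\ve(\alpha)+o(1)$. It remains to fix $q$ and $\tau$ so that the errors are at most $\Psi$.~~$\diamond$

\medskip

\n{\bf Proof of Theorem~\ref{thm:limits}.} If $N\to\infty$ first, then $\theta\to0$, and $\Rat\to1$ by Theorem~\ref{thm:plateau}{\it (a)}. For the other order, Theorem~\ref{thm:plateau}{\it (b)} and~\eqref{eq:upper}--\eqref{eq:goal} give
$$
\Big(1-C\,\frac{n+1}N\Big)\kappa\ \le\ \Rat\ \le\ \Big(\big(1+CN^{-1/2}\big)\sqrt\kappa+C\sqrt{\psi(\theta)}\Big)^2.
$$
These inequalities are invariant under the scaling of section~\ref{sec:are}, so they hold for all $r\le1$. Fix $N$. As $\ell\to0$ we have $\kappa\to1$, and we use $\Rat\le1$. As $k\to0$, both $\kappa$ and $\psi(\theta)$ tend to $0$. As $r\to0$, $\kappa$ is constant and $\psi(\theta)\to0$. Letting $N\to\infty$ gives the three limits.~~$\diamond$

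\medskip

\n{\bf Proof of Theorem~\ref{thm:joint}.} The first claim is Theorem~\ref{thm:plateau}{\it (a)}. By Theorems~\ref{thm:plateau} and~\ref{thm:order}, eventually along the sequence,
$$
\Rat\asymp\frac{k+s\ell\,\psi(\theta)}{k+s\ell}=\psi(\theta)+o(1)\,.
$$
The other claims follow because $\psi$ is positive and decreases to $0$.~~$\diamond$

\section{Extensions and open problems}\label{sec:ext}

\subsection{Cooperative players}

The same formula gives the loss caused by sparse observation when the players minimize their average cost $\bar J:=\frac1N\sum_iJ^i$. No notion of deviation is involved here. For $n=0$ and a finite horizon, an $O(1/N)$ bound on this loss was proved for smooth convex mean field costs in~\cite{JL}.

\begin{thm}
Assume that $Q,B,D$ are symmetric, with $Q>0$, $Q+B+D>0$ and $B+D\ne0$. Assume {\bf (H2)}, where $\bar\ell$, $\bar N$ and all constants may now depend on $D$. Let $3\le n\le N/2$. Consider the $n$--local profiles in which each player is also observed by at most $n$ others. The infimum of $\bar J$ over these profiles exceeds its minimum over all profiles by an amount $\asymp\Psi$.
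\end{thm}

\n{\bf Proof.} Take $r=1$. Put $Q_+:=Q+B+D$ and $Q_-:=Q+\gamma B+\gamma^2D$. Then
$$
\frac1N\sum_iF(X^i,Z^i)=\bar X^TQ_+\bar X+\frac1N\sum_i(X^i-\bar X)^TQ_-(X^i-\bar X)\,.
$$
Redefine $\Lambda_1$ and $\Lambda_\gamma$ as the positive definite solutions of~\eqref{eq:are} with right-hand sides $2Q_+$ and $2Q_-$. Redefine $A_1,A_\gamma,G_\gamma,L,\rho$ accordingly. Since $Q_-\to Q\ne Q_+$ as $N\to\infty$, the first three bounds in~\eqref{eq:unif} hold for large $N$ and small $\ell$. Completing squares as in~\eqref{eq:squares}, for $\bar X$ and for each $X^i-\bar X$, gives
$$
\bar J-\min\bar J=\frac1{2N}\sum_i\|\rho^i\|^2\,.
$$

The proof of~\eqref{eq:sumE} used only the definition of $\rho$ and those three bounds. Average~\eqref{eq:sumE} over $i$. As each player is observed by at most $n$ others, the left-hand side becomes at most $\frac3N\sum_i\|\rho^i\|^2$. This gives the lower bound.

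In the graph of the upper bound, at most three other nodes listen to any given node. With $g:=\lfloor(n+5)/8\rfloor$, each player therefore observes, and is observed by, at most $8g-5\le n$ others. The protocol again gives~\eqref{eq:goal}, with $\omega^\circ_t=Le^{A_1t}\bar X_0$. Since $A_1=A_\gamma-L$, solving for $\bar X$ yields
$$
\rho^i_t=(\omega^i-\omega^\circ)_t+L\big(G_\gamma(\bar\omega-\omega^\circ)\big)_t-L\sqrt{2k}\int_0^te^{A_\gamma(t-\tau)}d\bar W_\tau\,.
$$
The last term has squared norm at most $Ck/(N\ell)$. Hence $\|\rho^i\|^2\le C\Psi$.~~$\diamond$

\subsection{Open problems}

\n{\it The critical value.} Theorem~\ref{thm:joint} locates the transition between two constants $\theta_0$ and $\theta_1$. We do not know whether $\Rat$ converges when $\theta$ tends to a finite limit above $\theta_0$.

\smallskip
\n{\it The extreme values of $n$.} For $n=1$, information reaches each player along a single path, and our protocol is not available. For $N-n=o(N)$, the two bounds in Theorem~\ref{thm:order} differ by an unbounded factor. We have not determined the order of $\ve_n$ for all parameters in these two cases.

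\smallskip
\n{\it Reacting opponents.} For $14\le n\le N/2$, Theorems~\ref{thm:order} and~\ref{thm:closed} show that the infimum of $\max(\ve,\vcl)$ has order $\Psi$. We prove no lower bound for $\vcl$ alone. Reacting opponents can use threats, which Lemma~\ref{lem:gap} does not take into account.

\smallskip
\n{\it Constraints on the controls.} Our signals have small energy but large amplitude, and they last a short time. The lower bounds remain valid if the profiles must also obey an amplitude constraint. We do not know how such a constraint changes the upper bound.

\end{document}
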